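\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\db}{\bar\partial}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Matrix Spencer for Eigenvalues: Phases Versus Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A_1,\dots,A_n$ be contractions of an arbitrary complex normed space of dimension at most $n$. We give examples in which every signed sum has spectral radius $\Omega(\sqrt{n\log n})$, and show that unimodular complex coefficients always achieve $O(\sqrt n\,(\log\log n)^3)$. This improves to $O_\varepsilon(\sqrt n)$ for coefficients in the unit disc with mean square at least $1-\varepsilon$. The main tool is a small-ball estimate, with the optimal threshold, for the spectral radius of any complex Gaussian matrix series.
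\end{abstract}

\section{Introduction}

Write $\rho(A)$ for the spectral radius of a square matrix $A$. For symmetric matrices this equals the operator norm. So the Matrix Spencer theorem of Akbas and Sra \cite{AS26}, which extends \cite{Spe85}, is a statement about eigenvalues: any $n$ symmetric contractions of Euclidean $\mathbb R^n$ have a signed sum with $\rho\lesssim\sqrt n$. This conclusion does not mention the Euclidean structure. We ask whether the hypothesis needs it.

Call $A_1,\dots,A_n\in\C^{d\times d}$ \emph{contractions} if there is a single norm on $\C^d$, not necessarily Euclidean, for which they all have operator norm at most $1$. Stochastic matrices are an example. Put $A(z)=\sum_i z_iA_i$. Random signs give $\rho(A(x))\lesssim\sqrt{n\log 2d}$.\footnote{In an Auerbach basis, every product of the $A_i$ has entries of modulus at most $1$. Hence $\E\|A(x)^k\|_F^2\le d^2\,\E(\sum_i x_i)^{2k}\le d^2(2kn)^k$. Take $k=\lceil\log 2d\rceil$.} A change of basis does not reduce the question to the Euclidean one, since the matrix standard deviation can be at least $n^{3/4}$ in every inner product.\footnote{For a Hadamard matrix $(h_{ij})$, define contractions of $\ell_1^{n+1}$ by $A_ie_0=e_i$ and $A_ie_j=h_{ij}e_0$. In any inner product, the vectors $v_i=\sum_jh_{ij}e_j$ satisfy $\sum_iA_iv_i=n^2e_0$ and $\sum_i|v_i|^2=n\sum_i|A_ie_0|^2$. So $\|\sum_iA_iA_i^*\|\,\|\sum_iA_i^*A_i\|\ge n^3$.} The answer depends on the field of coefficients. Over the reals, not even a partial coloring can beat the random bound.

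\begin{thm}[Signs]\label{thm:signs}
For all large $n$, there are contractions $A_1,\dots,A_n$ with real entries and $d\le 2n$ such that $\rho(A(x))\gtrsim\sqrt{n\log n}$ for every $x\in[-1,1]^n$ with $\|x\|_2^2\ge n/2$.
\end{thm}

Appending zero matrices gives an example with $d\le n$ in which every signing is this bad. Complex coefficients do much better.

\begin{thm}[Phases]\label{thm:phases}
Let $A_1,\dots,A_n\in\C^{d\times d}$ be contractions.
\begin{enumerate}
\item For each $0<\varepsilon<1$, some $z\in\C^n$ with $\|z\|_\infty\le1$ and $\|z\|_2^2\ge(1-\varepsilon)n$ satisfies
\[
\rho(A(z))\lesssim\log(2/\varepsilon)\sqrt{n\log\bigl((2+d/n)/\varepsilon\bigr)}\,.
\]
\item If $d\le n$ and $n\ge16$, some $z$ with $|z_1|=\dots=|z_n|=1$ satisfies $\rho(A(z))\lesssim\sqrt n\,(\log\log n)^3$.
\end{enumerate}
\end{thm}

For $d=n$ and fixed $\varepsilon$, the first bound has the optimal order, as the diagonal matrices formed from the columns of the Fourier matrix show. We do not know whether the factor $(\log\log n)^3$ in the second can be removed. Neither part bounds the norm of $A(z)$.

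Both parts come from a Gaussian volume estimate that needs no norm at all. Let $\sigma^2$ be the spectral radius of the linear map $M\mapsto\sum_iA_iMA_i^*$. It is invariant under similarity, and is at most $n$ for contractions. It is also at most the \emph{smaller} of $\|\sum_iA_iA_i^*\|$ and $\|\sum_iA_i^*A_i\|$, while operator-norm estimates involve the larger. Let $\gamma$ be the measure on $\C^n$ with density $\pi^{-n}e^{-|g|^2}$.

\begin{thm}[Gaussian volume]\label{thm:volume}
Let $A_1,\dots,A_n\in\C^{d\times d}$ be any matrices with $\sigma\le1$. For every $r>1$,
\[
\Pr_{g\sim\gamma}\bigl[\rho(A(g))<r\bigr]\ \ge\ \exp\Bigl(-\frac{2d\theta}{1-\theta}\Bigr),
\qquad\text{where}\quad\theta:=\min_{m\ge1}\frac{m!}{r^{2m}}\,.
\]
\end{thm}

Here $\theta\le r^{-2}$, and $\theta\lesssim re^{-r^2}$ by Stirling's formula. The threshold $r=1$ is optimal: for the Ginibre ensemble and fixed $r<1$, the probability is $e^{-\Omega(d^2)}$ by Kostlan's description of the eigenvalue moduli \cite{Kos92}. For large $r$ the exponent is optimal up to a factor $O(r)$, because independent diagonal entries give probability $(1-e^{-r^2})^d$.

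Our proof of Theorem~\ref{thm:volume} follows the plan of \cite{AS26}, in the form given by Bansal and Kook \cite{BK26}. They tilt the Gaussian by a barrier, interpolate, and bound moments with the matrix Brascamp--Lieb inequality of Cordero-Erausquin \cite{CE19}. That inequality needs convexity, and the set $\{\rho<1\}$ is not convex. However, it is the real counterpart of H\"ormander's $L^2$ estimate \cite{Hor65,Dem12}, which needs only complex curvature. We use the complex version, and replace the resolvent by the Gramian $\sum_kX^kX^{*k}$.

For symmetric Euclidean contractions, the bound $O(\sqrt{n\log(2+d/n)})$ is due to Kathuria \cite{Kat26}; see also \cite{Ban27}. Unimodular colorings of vectors were studied in \cite{KV26,GK26}. High-probability bounds on the spectral radius are known for matrices with independent entries, see e.g.\ \cite{AEK19,Han25}. We are not aware of an earlier bound below $\sqrt{n\log n}$ for general contractions.

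\paragraph{AI disclosure.} This note, including its proofs, was produced by an AI system.

\section{Gaussian Volume Estimate}

All polynomials in $g$ are holomorphic. A matrix polynomial is \emph{homogeneous} if its entries are homogeneous of one degree, possibly zero. A function or measure is \emph{circular} if it is invariant under $g\mapsto e^{\mathrm i\alpha}g$ for all real $\alpha$.

The monomials $g^\beta$ are orthogonal under $\gamma$, with $\E_\gamma|g^\beta|^2=\beta!$. A monomial of degree $k$ comes from $k!/\beta!$ tuples $\mathbf i\in[n]^k$. So for $T(g)=\sum_{\mathbf i}g_{i_1}\cdots g_{i_k}T_{\mathbf i}$ and $M\succeq0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:wick}
\E_\gamma[T(g)MT(g)^*]\preceq k!\sum_{\mathbf i}T_{\mathbf i}MT_{\mathbf i}^*\,.
\end{equation}
We prove the following more flexible statement, whose constants do not depend on the degrees.

\begin{prop}\label{prop:main}
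Let $Y_1,\dots,Y_p$ be homogeneous $d\times d$ matrix polynomials, and put $\Phi_g(M)=\sum_aY_a(g)MY_a(g)^*$. Suppose that $\E_\gamma\Phi_g(H)\preceq\theta H$ for some $H\succ0$ and $0\le\theta<1$. Let $\nu$ be either $\gamma$, or $\gamma$ conditioned on $\|g\|_\infty<1$. Then there is a circular probability measure $\mu\le e^{2d\theta/(1-\theta)}\,\nu$ under which $Q:=\sum_{k\ge0}\Phi_g^k(H)$ converges almost surely, and
\begin{equation}\label{eq:WQW}
\E_\mu[WQW^*]\preceq\frac1{1-\theta}\,\E_\gamma[WHW^*]
\end{equation}
for every homogeneous $d\times d$ matrix polynomial $W$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Let $m$ attain the minimum, and take $s>1$ with $s^m\theta<1$. Write $\Psi(M)=\sum_iA_iMA_i^*$. Since $\sigma\le1$, the series $H=\sum_{k\ge0}s^{-k}\Psi^k(I)$ converges, and $\Psi(H)\preceq sH$. For $Y=(A(g)/r)^m$, \eqref{eq:wick} gives $\E_\gamma[YHY^*]\preceq s^m\theta H$. Apply Proposition~\ref{prop:main} to this one polynomial, with $\nu=\gamma$. Convergence of $Q=\sum_kY^kHY^{*k}$ forces $\rho(A(g))<r$. So this event has $\mu$-measure one, and hence $\gamma$-measure at least $\exp(-2ds^m\theta/(1-s^m\theta))$. Let $s\downarrow1$.
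\end{proof}

\subsection{Gramian Barrier}

We turn to Proposition~\ref{prop:main}. Replacing $Y_a$ and $W$ by $H^{-1/2}Y_aH^{1/2}$ and $H^{-1/2}WH^{1/2}$, we may assume that $H=I$. For a word $w$ in the letters $1,\dots,p$, let $Y_w$ be the corresponding product. Our barrier and measure are
\[
V(g):=\sum_{|w|\ge1}\|Y_w(g)\|_F^2\in[0,\infty]\,,\qquad
\mathrm d\mu:=\frac{e^{-2V}}{Z}\,\mathrm d\nu\,,\qquad Z:=\E_\nu e^{-2V}.
\]
The function $V$ is circular, and is finite exactly where $Q$ converges. As $V\ge0$, it remains to prove \eqref{eq:WQW} and
\begin{equation}\label{eq:Z}
Z\ge e^{-2d\theta/(1-\theta)}\,.
\end{equation}
Jensen's inequality does not help here, since $\E_\gamma V=\infty$ already for $d=1$ and a nonzero linear $Y_1$.

\subsection{Interpolation}

To work with smooth functions, fix an integer $N\ge1$. For $0\le t\le1$, define
\[
Q_t=\sum_{0\le|w|\le N}t^{|w|}\,Y_wY_w^*\,,\qquad
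P_t=\sum_{0\le|w|\le N}t^{|w|}\,Y_w^\T(Y_w^\T)^*\,,\qquad
V_t=\Tr Q_t-d=\Tr P_t-d\,.
\]
Let $U=0$ if $\nu=\gamma$, and $U=\sum_i|g_i|^{2N}$ otherwise. Put $Z_t=\E_\gamma e^{-2V_t-U}$ and $\mathrm d\mu_t=Z_t^{-1}e^{-2V_t-U}\mathrm d\gamma$.

\begin{lem}\label{lem:derivative}
We have $-\frac{\mathrm d}{\mathrm dt}\log Z_t\le2\,\E_{\mu_t}\Tr\bigl(\Phi_g(Q_t)P_t^\T\bigr)$.
\end{lem}

\begin{proof}
The left side equals $2\,\E_{\mu_t}\partial_tV_t$. Since $P_t^\T=\sum_{|w|\le N}t^{|w|}Y_w^*Y_w$,
\[
\Tr\bigl(\Phi_g(Q_t)P_t^\T\bigr)=\sum_{a,b=0}^Nt^{a+b}\Tr\Phi_g^{a+b+1}(I)\ \ge\ \sum_{k=1}^Nkt^{k-1}\Tr\Phi_g^k(I)=\partial_tV_t\,.\qedhere
\]
\end{proof}

\paragraph{Moment Bounds.} We need two estimates under the tilted measure.

\begin{lem}\label{lem:moments}
Let $0\le t\le1$.
\begin{enumerate}
\item (One Gramian.) $\E_{\mu_t}[WQ_tW^*]\preceq(1-t\theta)^{-1}\,\E_\gamma[WW^*]$ for every homogeneous $W$.
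\item (Two Gramians.) $\E_{\mu_t}\Tr\bigl(\Phi_g(Q_t)P_t^\T\bigr)\le d\theta\,(1-t\theta)^{-2}$.
\end{enumerate}
\end{lem}

\paragraph{Finishing the Proof.} Integrating Lemma~\ref{lem:derivative} with the second bound gives
\[
\log\frac{Z_1}{Z_0}\ge-2d\int_0^1\frac{\theta\,\mathrm dt}{(1-t\theta)^2}=-\frac{2d\theta}{1-\theta}\,.
\]
Now let $N\to\infty$. Then $V_1\uparrow V$, and $e^{-U}$ converges almost everywhere to a constant multiple of $\mathrm d\nu/\mathrm d\gamma$. By bounded convergence $Z_1/Z_0\to Z$, which proves \eqref{eq:Z}. The densities of $\mu_1$ converge almost everywhere to that of $\mu$. So the first bound and Fatou's lemma, applied to quadratic forms, give \eqref{eq:WQW}. This proves Proposition~\ref{prop:main}.

\subsection{Proving Moment Bounds via Decoupling}

The barrier allows us to resample the outer copy of $g$. For $M=Q_t$ or $M=Q_t\otimes P_t$, and for every homogeneous matrix polynomial $W$ of the same size,
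\begin{equation}\label{eq:decouple}
\E_{\mu_t}[WMW^*]\preceq\E_\gamma\bigl[W\,(\E_{\mu_t}M)\,W^*\bigr]\,.
\end{equation}
In \S\ref{app:decoupling} we derive this from a curvature condition on $Me^{-2V_t-U}$, and in \S\ref{app:curvature} we check the condition. Each Gramian uses one copy of $V_t$, which explains the factor $2$ in the exponent. Below, $\overline\Phi:=\E_\gamma\Phi_g$. This map is completely positive, and $\overline\Phi(I)\preceq\theta I$.

\subsubsection{Bounding One Gramian}

Let $S=\E_{\mu_t}Q_t$. Pointwise, $Q_t\preceq I+t\Phi_g(Q_t)$. Applying \eqref{eq:decouple} with $W=Y_a$ and summing over $a$ gives
\[
S\preceq I+t\overline\Phi(S)\preceq(1+t\theta\|S\|)\,I\,.
\]
Hence $S\preceq(1-t\theta)^{-1}I$. Substituting this in \eqref{eq:decouple} proves the first bound.

\subsubsection{Bounding Two Gramians}

Let $T=\E_{\mu_t}[Q_t\otimes P_t]$ and $S'=\E_{\mu_t}P_t$. Applying \eqref{eq:decouple} with $W=Y_a\otimes I$ gives
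\begin{equation}\label{eq:tensor}
\E_{\mu_t}[\Phi_g(Q_t)\otimes P_t]\preceq(\overline\Phi\otimes\mathrm{id})(T)\,.
\end{equation}
Therefore $T\preceq I\otimes S'+t(\overline\Phi\otimes\mathrm{id})(T)$. We iterate this inequality. The remainder after $k$ steps is at most $\theta^k\|T\|\,I$, so $T\preceq(1-t\theta)^{-1}I\otimes S'$. Thus the right side of \eqref{eq:tensor} is at most $\theta(1-t\theta)^{-1}I\otimes S'$.

Test this against $\omega=\sum_ae_a\otimes e_a$, which satisfies $\omega^*(B\otimes B')\,\omega=\Tr(BB'^\T)$. As $\Tr S'=\Tr S$, we get
\[
\E_{\mu_t}\Tr\bigl(\Phi_g(Q_t)P_t^\T\bigr)\le\frac{\theta\Tr S}{1-t\theta}\le\frac{d\theta}{(1-t\theta)^2}\,.
\]

\section{Coloring with Phases}

Fix an Auerbach basis, so that every product of the $A_i$ has entries of modulus at most $1$. The letters $c,C$ denote positive absolute constants.

The spectral radius has no triangle inequality, so we cannot simply add up partial colorings. Instead, we carry along a matrix $H$ that controls all earlier rounds together with the $A_i$ themselves.

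\begin{lem}\label{lem:rounds}
Let $J\ge2$ and $h\ge0$ be integers with $d\le2^hn$. Put $m=J(J+h)$ and $R^2=2Jmn$. There are a random $z\in\C^n$ with $\|z\|_\infty<1$ and a random $H\succeq I$ such that:
\begin{enumerate}
\item $\frac1n\sum_iA_iHA_i^*+R^{-2}A(z)HA(z)^*\preceq6H$ almost surely, and $\E\Tr H\le2d^2(4m)^J$.
\item $\E\sum_i(1-|z_i|^2)\le Ce^{-cJ}n$.
\item $\E|p(z)|^2\le2^J\,\E_\gamma|p(\sqrt J\,g)|^2$ for every polynomial $p$.
\end{enumerate}
\end{lem}

The first item implies $\|H^{-1/2}A(z)H^{1/2}\|\le\sqrt6\,R$, and hence $\rho(A(z))\le\sqrt6\,R$. Take $h$ minimal, and let $J$ be a large multiple of $\log(2/\varepsilon)$, rounded up. The second item then gives part 1 of Theorem~\ref{thm:phases}.

\subsection{Partial Coloring}

We prove Lemma~\ref{lem:rounds} in $J$ rounds, starting from $z^{(0)}=0$. As in the walk on spheres \cite{Mul56}, each coordinate takes a step proportional to its distance from the boundary:
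\[
z_i^{(j)}=z_i^{(j-1)}+s_i\xi_i\,,\qquad s_i=1-|z_i^{(j-1)}|\,.
\]
The law of $\xi$ is chosen below. Put $X_j=A(z^{(j)}-z^{(j-1)})$, and define
\[
\Psi_j(M)=\frac1n\sum_iA_iMA_i^*+\frac1{2mn}\sum_{a=1}^jX_aMX_a^*\,,\qquad b_j=2\,(1+1/J)^j\,.
\]
We maintain $H_j\succeq I$ with $\Psi_j(H_j)\preceq b_jH_j$. Initially we take $H_0=\sum_{k\ge0}2^{-k}\Psi_0^k(I)$, which has trace at most $2d^2$.

\paragraph{One Round.} Condition on the first $j-1$ rounds. Let $X(g)=\sum_is_ig_iA_i$, and set
\[
\mathcal L_g(M)=\frac1{b_j}\Bigl(\Psi_{j-1}(M)+\frac{X(g)MX(g)^*}{2mn}\Bigr)\,.
\]
For $0\le a\le m$, expand $\mathcal L_g^a$, and apply \eqref{eq:wick} to the terms that use the second summand $k$ times. Since $\sum_is_i^2A_iMA_i^*\preceq n\Psi_{j-1}(M)$ for all $M\succeq0$, we obtain
\begin{equation}\label{eq:window}
\E_\gamma\mathcal L_g^a(H_{j-1})\preceq b_j^{-a}\sum_{k=0}^a\binom ak\frac{k!}{(2m)^k}\,\Psi_{j-1}^a(H_{j-1})\preceq2\,(1+1/J)^{-a}H_{j-1}\,.
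\end{equation}
So Proposition~\ref{prop:main} applies to $\Phi_g=\mathcal L_g^m$ and $H_{j-1}$, with $\theta=2^{1-J-h}\le1/2$. Let $\nu$ be the conditioned Gaussian, and draw $\xi$ from the resulting measure $\mu$. Note that $\mu\le e^K\nu$ for $K=8\cdot2^{-J}n$. Now define
\[
H_j=\sum_{k\ge0}\mathcal L_\xi^k(H_{j-1})=\sum_{a=0}^{m-1}\mathcal L_\xi^a(Q)\,.
\]
Then $H_j\succeq H_{j-1}$ and $\mathcal L_\xi(H_j)\preceq H_j$, which is the required invariant. By \eqref{eq:WQW} and \eqref{eq:window}, we also have $\E_\mu H_j\preceq4mH_{j-1}$.

We output $z=z^{(J)}$ and $H=H_J$. Item 1 follows, because $b_J\le6$ and $A(z)HA(z)^*\preceq J\sum_jX_jHX_j^*$.

\paragraph{Progress.} Let $\Lambda_j=\sum_i(1-|z_i^{(j)}|)^{1/2}$. Under $\nu$, the $\xi_i$ are independent and rotation invariant. For real $y\in[0,1)$ we have $1-|y+(1-y)\xi_i|\le(1-y)(1-\operatorname{Re}\xi_i)$. Hence
\[
\E_\nu\Lambda_j\le\kappa\Lambda_{j-1}\,,\qquad\text{where}\quad\kappa:=\E_\nu\sqrt{1-\operatorname{Re}\xi_1}<1\,.
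\]
Fix a constant $\lambda>0$ with $\kappa':=\kappa(e^\lambda-1)/\lambda<1$. The summands of $\Lambda_j$ lie in $[0,1]$, so
\[
\lambda\,\E_\mu\Lambda_j\le\log\E_\mu e^{\lambda\Lambda_j}\le K+\log\E_\nu e^{\lambda\Lambda_j}\le K+(e^\lambda-1)\,\kappa\Lambda_{j-1}\,.
\]
Thus $\E\Lambda_J\le\kappa'^Jn+K/(\lambda(1-\kappa'))$. As $\sum_i(1-|z_i|^2)\le2\Lambda_J$, item 2 follows.

\paragraph{Polynomial Moments.} For homogeneous $p$, take $W=pI$ in \eqref{eq:WQW} and use $Q\succeq H_{j-1}$. This gives $\E_\mu|p|^2\le2\,\E_\gamma|p|^2$. The same holds for all $p$, because different degrees are orthogonal under circular measures. Monomials are orthogonal under $\gamma$ and $s_i\le1$, so
\[
\E_\mu|p(z^{(j)})|^2\le2\,\E_\gamma|p(z^{(j-1)}+g)|^2\,.
\]
Applying this to translates of $p$, for $j=J,\dots,1$ in turn, proves item 3.

\subsection{Final Rounding}

We now prove part 2 of Theorem~\ref{thm:phases}. We may assume that $n$ is large, since $\rho(A(z))\le n$ for all unimodular $z$. Use Lemma~\ref{lem:rounds} with $h=0$ and
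\[
N=\lceil\log n\rceil\,,\qquad\delta=N^{-3\log N}\,,\qquad J=\lceil C_1(\log N)^2\rceil\le N\,,
\]
where $C_1$ is a large constant. Then $R\lesssim\sqrt n\,(\log\log n)^3$. We claim that some outcome satisfies all of the following.
\begin{itemize}
\item[(a)] $\Tr H\le n^3$.
\item[(b)] $\sum_i(1-|z_i|^2)+4N\le\delta n$.
\item[(c)] If $T$ is a product of $N$ factors, $k$ of which are $A(z)$ and the rest of which are among $A_1,\dots,A_n$, then $\|T\|_F^2\le e^{6N}(N^3n)^k$.
\end{itemize}
By Markov's inequality, (a) and (b) fail with probability $o(1)$. For (c), each entry of $T$ has the form $p(z)=\sum_{\mathbf i\in[n]^k}c_{\mathbf i}z_{i_1}\cdots z_{i_k}$ with $|c_{\mathbf i}|\le1$. Item 3 and \eqref{eq:wick}, applied to $p^N$, give
\[
\E|p(z)|^{2N}\le2^J(kN)!\,(Jn)^{kN}\le2^N(N^3n)^{kN}\,.
\]
So $|p(z)|^2>e^{4N}(N^3n)^k$ with probability at most $2^Ne^{-4N^2}$. There are at most $n^2(n+1)^N\le e^{3N^2}$ entries to consider, and $d^2\le e^{2N}$. This proves the claim. Fix such an outcome.

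\paragraph{Moving to the Circle.} Let $u_1,\dots,u_n$ be independent and uniform on the unit circle. Set
\[
\zeta_i=\frac{z_i+u_i}{1+\bar z_iu_i}\,,\qquad\eta_i=\zeta_i-z_i\,.
\]
Then $|\zeta_i|=1$ and $|\eta_i|\le2$. As a function of $u_i$, the increment $\eta_i$ is holomorphic on the closed disc and vanishes at $0$. Hence $\E\eta_i^a=0$ for all $a\ge1$, and $\E|\eta_i|^2=1-|z_i|^2$.

Expand $A(\zeta)^N=(A(z)+A(\eta))^N$ into $2^N$ terms. A term with $l$ factors $A(\eta)$ has the form $G=\sum_{\mathbf i\in[n]^l}\eta_{\mathbf i}T_{\mathbf i}$, where $\eta_{\mathbf i}=\eta_{i_1}\cdots\eta_{i_l}$ and $T_{\mathbf i}$ is as in (c) with $k=N-l$. Two monomials $\eta_{\mathbf i}$ are orthogonal unless they use the same set of indices, and at most $N^l$ tuples share a set. Therefore
\begin{equation}\label{eq:G}
\E\|G\|_F^2\le N^l\sum_{\mathbf i}\E|\eta_{\mathbf i}|^2\,\|T_{\mathbf i}\|_F^2\,.
\end{equation}

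\paragraph{Few Increments.} Suppose that $l\le N/\log N$, so that $N^l\le e^N$. Apply the matrix inequality in item 1 a total of $N$ times. Using $H\succeq I$, $n\le R^2$ and (a), we get
\[
\sum_{\mathbf i}\|T_{\mathbf i}\|_F^2\le n^lR^{2(N-l)}\,6^N\Tr H\le R^{2N}6^Ne^{3N}\,.
\]
As $|\eta_{\mathbf i}|^2\le4^N$, the right side of \eqref{eq:G} is at most $(CR)^{2N}$.

\paragraph{Many Increments.} Suppose that $l>N/\log N$, so that $\delta^l\le N^{-3N}$. Evaluate $\sum_{\mathbf i}\E|\eta_{\mathbf i}|^2$ one index at a time. New indices contribute a factor of at most $\sum_i\E|\eta_i|^2$, and repeated indices at most $4N$. By (b), the sum is at most $(\delta n)^l$. By (c), the right side of \eqref{eq:G} is then at most
\[
N^l(\delta n)^l\,e^{6N}(N^3n)^{N-l}\le e^{6N}n^N\le(CR)^{2N}\,.
\]

Adding the $2^N$ terms gives $\E\,\rho(A(\zeta))^{2N}\le\E\|A(\zeta)^N\|_F^2\le(2CR)^{2N}$. This completes the proof of Theorem~\ref{thm:phases}.

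\section{Lower Bound for Signs}

We prove Theorem~\ref{thm:signs}. Most eigenvalues in our construction force about $\log n$ block sums to behave like independent random variables. For real $x$, the total of these sums must then be large somewhere, and the remaining eigenvalues detect this.

\subsection{Encoding Polynomials as Eigenvalues}

The following is the usual realization of a noncommutative polynomial by a branching program \cite{Nis91}, closed into a cycle and given a norm.

\begin{lem}\label{lem:encode}
For every $T:[n]^k\to[-1,1]$, there are contractions $A_1,\dots,A_n$ with real entries such that
\[
\Bigl|\sum_{\mathbf i}T(\mathbf i)\,x_{i_1}\cdots x_{i_k}\Bigr|\le\rho(A(x))^k\qquad\text{for all }x\,.
\]
Their dimension is at most $kq$ if $T$ is a sum of $q$ functions of the form $f_1(i_1)\cdots f_k(i_k)$. It is at most $|I|+1$ if $k=2$ and $T$ is supported on $I\times I$.
\end{lem}

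\begin{proof}
Assume $T\ne0$. For $0\le j<k$, let $E_j$ be the complex span of the functions $T(i_1,\dots,i_j,\cdot)$ on $[n]^{k-j}$. Give $E_0\oplus\dots\oplus E_{k-1}$ the supremum norm. For $f\in E_j$, define $A_if=f(i,\cdot)\in E_{j+1}$ if $j<k-1$, and $A_if=f(i)\,T\in E_0$ if $j=k-1$. These maps are contractions, and they are real in any basis of real functions. The vector $T$ is an eigenvector of $A(x)^k$, and its eigenvalue is the displayed sum. Finally, $\dim E_j\le q$ in the first case, while $\dim E_0=1$ and $\dim E_1\le|I|$ in the second.
\end{proof}

\subsection{Forcing Independence}

Let $B=\lfloor\frac1{100}\log n\rfloor$ and $\beta=n^{-1/10}$. Split $[n]$ into blocks $I_1,\dots,I_B$ of size at most $2n/B$. We need a random vector $u\in\{-1,1\}^n$ with small bias \cite{NN93}, namely
\begin{equation}\label{eq:bias}
\Bigl|\E\prod_{i\in I}u_i\Bigr|\le\beta\qquad\text{whenever }1\le|I|\le2B\,.
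\end{equation}
By Hoeffding's inequality and a union bound over at most $n^{2B}$ sets, the uniform distribution on some list of $\lceil n^{1/4}\rceil$ vectors satisfies \eqref{eq:bias}. Multiply each block by an independent random sign. This preserves \eqref{eq:bias}, and the resulting $u$ takes at most $q:=n^{1/3}$ values.

For $x\in\mathbb R^n$, put $y_b=\sum_{i\in I_b}u_ix_i$ and $S_b=y_1+\dots+y_b$. We take a direct sum of instances of Lemma~\ref{lem:encode}, so that $\rho:=\rho(A(x))$ satisfies
\begin{align}
|S_B|&\le\rho&&\text{for every value of }u,\label{eq:c1}\\
\Bigl|\E y_b^2-\sum_{i\in I_b}x_i^2\Bigr|&\le\beta\rho^2&&\text{for }1\le b\le B,\label{eq:c2}\\
\bigl|\E[S_{b-1}^{2j}y_b^2]-\E S_{b-1}^{2j}\,\E y_b^2\bigr|&\le2\beta\rho^{2j+2}&&\text{for }1\le j<b\le B.\label{eq:c3}
\end{align}
Let us check the coefficients. In \eqref{eq:c1} they are $\pm1$. In \eqref{eq:c2} they vanish on the diagonal, and are at most $\beta$ in modulus elsewhere. In \eqref{eq:c3}, each one is the covariance of two monomials in disjoint sets of coordinates of $u$, of total degree at most $2B$. It vanishes if either monomial is a perfect square, and otherwise has modulus at most $\beta+\beta^2$. So the lemma applies after dividing by $1$, $\beta$ and $2\beta$ respectively.

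Each tensor in \eqref{eq:c3} is a sum of at most $q+q^2$ product functions. Hence the total dimension is at most $q+(n+B)+4B^3q^2\le2n$.

\subsection{Finishing the Proof}

Let $x\in[-1,1]^n$ with $\|x\|_2^2\ge n/2$. We may assume that $\rho^2\le nB$. Put $v=n/(16B)$, and call block $b$ \emph{good} if $\sum_{i\in I_b}x_i^2\ge4v$. The good blocks contribute at least $n/4$ to $\|x\|_2^2$, so their number is $G\ge B/8$. By \eqref{eq:c2}, every good block has $\E y_b^2\ge2v$.

Set $a_j=(2j)!\,(v/2)^j$. We claim that
\begin{equation}\label{eq:growth}
\E S_b^{2j}\ge a_j\qquad\text{if exactly $j$ of the first $b$ blocks are good.}
\end{equation}
This is trivial for $b=0$. In the binomial expansion of an even moment of $S_b=S_{b-1}+y_b$, the odd powers of $y_b$ drop out because of the random block signs. The remaining terms are nonnegative, \emph{since $x$ is real}. In particular, \eqref{eq:growth} passes from $b-1$ to $b$ when block $b$ is not good.

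Now suppose that block $b$ is good and has $j$ good predecessors. Since $\rho^2/v\le16B^2$, the error in \eqref{eq:c3} satisfies
\[
\frac{2\beta\rho^{2j+2}}{va_j}\le32\beta B^2\,\frac{(32B^2)^j}{(2j)!}\le32\beta B^2e^{6B}\le1
\]
for large $n$. For $j=0$ there is no error at all. Therefore
\[
\E S_b^{2j+2}\ge\binom{2j+2}2\,\E[S_{b-1}^{2j}y_b^2]\ge\binom{2j+2}2(2va_j-va_j)=a_{j+1}\,,
\]
which proves \eqref{eq:growth}. By \eqref{eq:c1}, we conclude that $\rho^{2G}\ge a_G\ge(2G/e)^{2G}(v/2)^G$. Hence $\rho\gtrsim B\sqrt v\gtrsim\sqrt{n\log n}$, and Theorem~\ref{thm:signs} follows.

\appendix

\section{Decoupling Inequality}\label{app:decoupling}

Write $\partial_j$ and $\db_j$ for the Wirtinger derivatives on $\C^n$. For a smooth positive definite matrix function $M$, define the block matrix $\mathcal K_M$ by
\begin{equation}\label{eq:K}
(\mathcal K_M)_{kj}=-M\,\db_k(M^{-1}\partial_jM)=(\partial_kM)^*M^{-1}(\partial_jM)-\db_k\partial_jM\,.
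\end{equation}
Call $M$ \emph{admissible} if it is circular, has at most polynomial growth, and satisfies $\mathcal K_M\succeq0$. The last condition is Nakano semipositivity.

\begin{lem}\label{lem:decouple}
If $M$ is admissible and $W$ is a homogeneous matrix polynomial, then
\[
\E_\gamma[WMW^*]\preceq\E_\gamma[W(\E_\gamma M)W^*]\,.
\]
\end{lem}

The proof is the classical Bochner--Kodaira argument behind H\"ormander's estimate \cite{Hor65,Dem12}, run by induction over the Fourier modes of the circle action. Circular symmetry and the $\db$-Laplacian were combined earlier by Barthe and Cordero-Erausquin \cite{BC22}, to prove a scalar correlation inequality.

\begin{proof}
For vector-valued functions, put $\langle f,h\rangle=\E_\gamma[h^*Mf]$ and $\|\db f\|^2=\sum_j\|\db_jf\|^2$. Say that $f$ has \emph{type} $m$ if $f(e^{\mathrm i\alpha}g)=e^{-\mathrm im\alpha}f(g)$ for all $\alpha$. In that case $\db_jf$ has type $m-1$. We show by induction on $m\ge0$ that
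\begin{equation}\label{eq:gap}
m\|f\|^2\le\|\db f\|^2\qquad\text{for all smooth $f$ of type $m$ with }\|f\|<\infty\,.
\end{equation}
The case $m=0$ is trivial, so let $m\ge1$.

The formal adjoint of $\db_j$ is $D_j=-\partial_j+\bar g_j-M^{-1}\partial_jM$, and
\[
\db_kD_j-D_j\db_k=\mathbf 1_{j=k}+M^{-1}(\mathcal K_M)_{kj}\,.
\]
Let $L=\sum_jD_j\db_j$. This operator commutes with the circle action. For smooth compactly supported $u$ of type $m$, integration by parts gives
\[
\|Lu\|^2=\sum_{j,k}\|\db_k\db_ju\|^2+\|\db u\|^2+\E_\gamma\sum_{j,k}(\db_ku)^*(\mathcal K_M)_{kj}\,\db_ju\ \ge\ m\|\db u\|^2\,,
\]
where we applied the induction hypothesis to each $\db_ju$. It follows that
\[
|\langle f,Lu\rangle|=\Bigl|\sum_j\langle\db_jf,\db_ju\rangle\Bigr|\le m^{-1/2}\,\|\db f\|\,\|Lu\|\,.
\]
This proves \eqref{eq:gap}, once we know that the functions $Lu$ are dense among the square integrable functions of type $m$.

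Suppose that such a function $h$ is orthogonal to all of them. Different types are orthogonal, so $Lh=0$ in the sense of distributions. By ellipticity, $h$ is smooth. For a real compactly supported cutoff $\chi$,
\[
0=\operatorname{Re}\langle Lh,\chi^2h\rangle=\|\db(\chi h)\|^2-\bigl\||\db\chi|\,h\bigr\|^2\,.
\]
Take $\chi=1$ on larger and larger balls, with $\sup|\db\chi|\to0$. Then $\db h=0$. An entire function of type $m\ge1$ is zero, by its Taylor series. This establishes \eqref{eq:gap}.

Now let $W$ have degree $m$, and fix a vector $a$. The function $f=W^*a=\sum_{|\beta|=m}\bar g^\beta c_\beta$ has type $m$. Applying \eqref{eq:gap} $m$ times gives
\[
\|f\|^2\le\frac1{m!}\sum_{j_1,\dots,j_m}\|\db_{j_1}\cdots\db_{j_m}f\|^2=\sum_\beta\beta!\;c_\beta^*(\E_\gamma M)\,c_\beta=\E_\gamma[f^*(\E_\gamma M)f]\,.\qedhere
\]
\end{proof}

\section{Curvature of the Gramian}\label{app:curvature}

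\begin{lem}\label{lem:curvature}
Let $F$ be a matrix polynomial, each of whose columns is homogeneous. Then $e^{-\|F\|_F^2}$ and $(I+FF^*)\,e^{-\|F\|_F^2}$ are admissible. Tensor products of admissible weights are admissible.
\end{lem}

This implies \eqref{eq:decouple}. Indeed, $Q_t=I+FF^*$ and $V_t=\|F\|_F^2$, where $F$ is the row of blocks $t^{|w|/2}Y_w$ with $1\le|w|\le N$. Transposing each block gives the same description of $P_t$. Also, $U$ is either zero or the squared norm of $(g_1^N,\dots,g_n^N)$. So the weights $Q_te^{-2V_t-U}$ and $(Q_t\otimes P_t)\,e^{-2V_t-U}$ are admissible. Apply Lemma~\ref{lem:decouple} and divide by $Z_t$.

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
Only the curvature condition needs checking. The first expression in \eqref{eq:K} shows that
\[
(\mathcal K_{M\otimes M'})_{kj}=(\mathcal K_M)_{kj}\otimes M'+M\otimes(\mathcal K_{M'})_{kj}\,,
\]
which settles tensor products.

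Put $F_j=\partial_jF$, $\phi=\|F\|_F^2$ and $Q=I+FF^*$. The numbers $\db_k\partial_j\phi=\Tr(F_jF_k^*)$ form a Gram matrix, so $e^{-\phi}$ is admissible. For $M=Qe^{-\phi}$, we have
\[
e^\phi(\mathcal K_M)_{kj}=(\partial_kQ)^*Q^{-1}(\partial_jQ)+\Tr(F_jF_k^*)\,(Q-I)+\bigl(\Tr(F_jF_k^*)\,I-F_jF_k^*\bigr)\,.
\]
The first two terms define positive semidefinite block matrices. So does the third, by the block trace inequality that is also used in \cite{BK26}. Here is a proof. Given vectors $h_1,\dots,h_n$, set $\tau_{abc}=\sum_jh_j(a)F_j(b,c)$. Then Cauchy--Schwarz gives
\[
\sum_{j,k}h_k^*F_jF_k^*h_j=\sum_{a,b,c}\tau_{abc}\,\overline{\tau_{bac}}\le\sum_{a,b,c}|\tau_{abc}|^2=\sum_{j,k}\Tr(F_jF_k^*)\,h_k^*h_j\,.\qedhere
\]
\end{proof}

\end{document}
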